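# A Short Proof of the Double-Selection Limit Theorem for New Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of Theorem 1 of Feng, Giglio, and Xiu (2020), the central limit theorem for the double-selection estimator of stochastic discount factor loadings. The LASSO first-order conditions show that the true controls can be added to the selected ones at negligible cost, which leaves a correctly specified least-squares problem. The proof uses no LASSO or Post-LASSO error bounds, and it weakens the growth condition on the sparsity index from $s^2$ to $s^{3/2}$.

## 1 Introduction

Feng, Giglio, and Xiu (2020), henceforth FGX, test whether a new factor enters the stochastic discount factor (SDF) after controlling for many existing factors. Their main result, Theorem 1, states that the double-selection estimator of its loading is asymptotically normal despite selection mistakes. The proof in their Internet Appendix starts from assumed Post-LASSO prediction bounds. It splits the estimation error into a leading term and four remainders, which take six lemmas to control.

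Our proof rests on two observations. First, by the LASSO first-order conditions, a few extra controls explain almost none of either the average returns or the covariances with the new factors. Adding the true controls therefore changes the normal equations only by a product of two small terms. Second, once these controls are present, the residualized regressor is close to a nonrandom matrix. The regression error can be kept in one piece until that matrix is in place, and the leading term can then be read off the factor model.

The model, the estimator, and the leading term are due to FGX. Double selection, and the principle that its bias is a product of two errors, come from Belloni et al. (2014). Zhang and Huang (2008) combine first-order conditions with sparse eigenvalues to bound the signal that a selected model misses. Zhang and Zhang (2014) and van de Geer et al. (2014) use first-order conditions to bound the bias of debiased estimators. We apply these ideas to the difference of two nested projections, which removes the need to analyze any estimator of the nuisance coefficients. In related work, Borri et al. (2026) study a forward-selection estimator that is asymptotically equivalent to that of FGX.

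Section 2 states the model and the theorem. Section 3 lists the assumptions and gives the proof, followed by two lemmas that derive bounds FGX use without proof. Labels beginning with "B." refer to their Internet Appendix. We do not revisit their Theorem 2 on variance estimation.

## 2 Methodology

### 2.1 Model Setup

There are $n$ returns $r_t$, $d$ new factors $g_t$, and $p$ controls $h_t$, observed for $t=1,\dots,T$. The vector $v_t=(g_t^\intercal,h_t^\intercal)^\intercal$ has mean zero. For two series, write
$$\Sigma_{ab}=\mathrm{Cov}(a_t,b_t),\qquad \widehat\Sigma_{ab}=T^{-1}\sum_{t}(a_t-\bar a)(b_t-\bar b)^\intercal,$$
where bars denote time averages. Set $\Sigma_a=\Sigma_{aa}$, $C_a=\Sigma_{ra}$, and $\widehat C_a=\widehat\Sigma_{ra}$. With $\iota$ the $n$-vector of ones and $\lambda=(\lambda_g^\intercal,\lambda_h^\intercal)^\intercal$, the model is
$$m_t=\gamma_0^{-1}(1-\lambda^\intercal v_t),\qquad \mathrm E(r_t)=\iota\gamma_0+C_g\lambda_g+C_h\lambda_h, \tag{1}$$
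$$r_t-\mathrm E(r_t)=\beta_gg_t+\beta_hh_t+u_t=\beta_gz_t+Bh_t+u_t, \tag{2}$$
$$C_g=\iota\xi^\intercal+C_h\chi^\intercal+C_e. \tag{3}$$
Here $g_t=\eta h_t+z_t$, $B=\beta_g\eta+\beta_h$, $\Sigma_{zh}=0$, and $\Sigma_{uv}=0$. Taking covariances gives
$$C_z=\beta_g\Sigma_z=C_g-C_h\eta^\intercal,\qquad C_h=B\Sigma_h,\qquad \Sigma_{zv}\lambda=\Sigma_z\lambda_g. \tag{4}$$

### 2.2 The Double-Selection Estimator

Let $y_0=\bar r$, and let $y_1,\dots,y_d$ be the columns of $\widehat C_g$. For $j=0,\dots,d$, solve
$$\min_{b_0,\,b}\ \|y_j-\iota b_0-\widehat C_hb\|^2+\tau_j\|b\|_1. \tag{5}$$
Penalizing the intercept as well would change nothing below. Let $I$ be the union of the supports of the $d+1$ solutions $b$, and let $\widehat C_h[I]$ collect the corresponding columns. The estimator $\widehat\lambda_g$ is the coefficient on $\widehat C_g$ in the least-squares regression of $\bar r$ on $(\iota:\widehat C_g:\widehat C_h[I])$.

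### 2.3 Statistical Inference

Let $s\ge1$ be the sparsity index of Assumption 1 below, and set
$$\kappa^2=(n^{-1}+T^{-1})\log(n\vee p\vee T).$$

**Theorem 1.** *Suppose that Assumptions 1–5 hold and $s^{3/2}T^{1/2}\kappa^2\to0$ as $n,T\to\infty$. Then*
$$\widehat\lambda_g-\lambda_g=\Sigma_z^{-1}\Delta_z+O_p(s^{3/2}\kappa^2),\qquad \Delta_z=\bar z-(\widehat\Sigma_{zv}\lambda-\Sigma_z\lambda_g). \tag{6}$$
*If Assumption 6 also holds, then $T^{1/2}(\widehat\lambda_g-\lambda_g)\xrightarrow{\mathcal L}\mathcal N_d(0,\Pi)$.*

FGX obtain the same limit under the stronger condition $s^2T^{1/2}\kappa^2\to0$.

## 3 Technical Details and Proofs

### 3.1 Notation

We write $a\lesssim b$ for $a=O(b)$ and $a\lesssim_p b$ for $a=O_p(b)$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm MAX}$ is the largest absolute entry. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column sum and row sum.

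For matrices with $n$ rows, let $\langle F,G\rangle=n^{-1}F^\intercal G$ and $\|F\|_n=n^{-1/2}\|F\|$. Thus $\|\langle F,G\rangle\|\le\|F\|_n\|G\|_n$, and $\|F\|_n\le k^{1/2}\|F\|_{\rm MAX}$ if $F$ has $k$ columns.

Let $X=(\iota:\widehat C_h)$. For a set $J$ of controls, let $X_J=(\iota:\widehat C_h[J])$, let $\mathbb P_J$ be the orthogonal projection on its column space, and let $\mathbb M_J=\mathbb I-\mathbb P_J$. Finally, $Q=\langle C_e,C_e\rangle$.

### 3.2 Technical Assumptions

As in FGX, the loadings are nonrandom, $d$ is fixed, $|\gamma_0|\lesssim1$, and $\|\Sigma_z^{-1}\|\lesssim1$. They use the last two bounds in the proof of their Lemma 5 and after (B.38), respectively. Assumptions 1–6 retain only what we need from their Assumptions B.1–B.6 and their choice of penalties.

**Assumption 1** (Sparsity). *The vector $\lambda_h$ and each row of $\chi$ and $\eta$ have at most $s$ nonzero entries.*

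We denote the union of these supports by $S$, so that $|S|\le(2d+1)s$.

**Assumption 2** (Selection). *$|I|\lesssim_p s$ and $\max_j\tau_j\lesssim_p n\kappa$.*

The first bound is part 1 of Assumption B.2. The second is the penalty level that FGX choose in (B.26) and in the subsequent display for $\tau_0$. Some upper bound on the penalties is necessary, since very large penalties select nothing. We drop part 2 of Assumption B.2, which contains the prediction bounds and the lower bounds on the penalties.

**Assumption 3** (Sparse Eigenvalues). *There are $K_1>0$ and $l_n\to\infty$ such that, with probability approaching one, $\|Xb\|_n^2\ge K_1\|b\|^2$ for all $b$ with at most $l_ns$ nonzero entries.*

**Assumption 4** (Large Deviations). *For $a\in\{v,z,u\}$ and $b\in\{m,v\}$,*
$$\|\bar a\|_{\rm MAX}+\|\widehat\Sigma_{ab}-\Sigma_{ab}\|_{\rm MAX}\lesssim_p\kappa.$$

Assumption 3 is the lower half of Assumption B.3. Assumption B.4 implies Assumption 4, with a smaller rate.

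**Assumption 5** (Moments). *The entries of $C_e$, and of $C_a$ and $\Sigma_a$ for $a\in\{m,v,z\}$, are uniformly bounded. Moreover, $\|\beta_h\|_\infty\lesssim s$, $\|Q^{-1}\|\lesssim1$, and*
$$\|\langle C_e,(\iota:C_h)\rangle\|_{\rm MAX}\lesssim n^{-1/2},\qquad \|\langle C_e,B\rangle\|_\infty\lesssim sn^{-1/2},$$
$$\|\langle C_e,(\bar u:\widehat\Sigma_{uv})\rangle\|_{\rm MAX}\lesssim_p(nT)^{-1/2}.$$

These bounds are taken from (B.5)–(B.8).

**Assumption 6** (CLT). *The vectors $T^{1/2}\bar z$ and $T^{1/2}(\widehat\Sigma_{zv}\lambda-\Sigma_z\lambda_g)$ converge jointly to a centered normal law with covariance blocks $\Pi_{11},\Pi_{12},\Pi_{22}$.*

The asymptotic variance in Theorem 1 is
$$\Pi=\lim\Sigma_z^{-1}(\Pi_{11}-\Pi_{12}-\Pi_{12}^\intercal+\Pi_{22})\Sigma_z^{-1},$$
where, as in FGX, the limit is understood to exist. Substituting their expressions for the blocks gives the formula in (B.11):
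$$\Pi=\lim_{T\to\infty}\frac1T\sum_{t,t'=1}^T\mathrm E\big((1-\lambda^\intercal v_t)(1-\lambda^\intercal v_{t'})\Sigma_z^{-1}z_tz_{t'}^\intercal\Sigma_z^{-1}\big).$$
When $\lambda_g\ne0$, these second moments should be read as covariances, because $z_t\lambda^\intercal v_t$ has mean $\Sigma_z\lambda_g$. The proof does not depend on the form of the blocks.

### 3.3 Proof of the Main Theorem

*Proof of Theorem 1.* Since $\kappa\ge T^{-1/2}\vee n^{-1/2}$, the growth condition implies $s^{3/2}\kappa\to0$. Lemma 1 below shows that $\|\lambda_g\|\lesssim1$, and that $\lambda$ and the rows of $(\xi:\chi)$ and $\eta$ have $\ell_1$ norms $O(s^{1/2})$.

For any series $a_t$, define the sampling errors
$$\Gamma_a=\widehat\Sigma_{av}-\Sigma_{av},\qquad \Delta_a=\bar a-\mathrm E(a_t)-\Gamma_a\lambda.$$
Both are linear in the series, and $\Delta_z$ agrees with (6). Note that $\Gamma_a\lambda=-\gamma_0(\widehat\Sigma_{am}-\Sigma_{am})$ and that $\beta_g=C_z\Sigma_z^{-1}$ has bounded entries. Assumption 4, the first form of (2), and $\|\beta_h\|_\infty\lesssim s$ therefore give
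$$\|(\Gamma_a:\Delta_a)\|_{\rm MAX}\lesssim_p\kappa\ \ \text{ for }a\in\{g,h,z,u\},\qquad \|(\Gamma_r:\Delta_r)\|_{\rm MAX}\lesssim_p s\kappa. \tag{7}$$
In terms of sample quantities, (1) and (3) read
$$w:=\bar r-\widehat C_g\lambda_g=\iota\gamma_0+\widehat C_h\lambda_h+\Delta_r, \tag{8}$$
$$\widehat C_g=\iota\xi^\intercal+\widehat C_h\chi^\intercal+C_e+\Gamma_r\phi,\qquad \phi=(\mathbb I_d:-\chi)^\intercal. \tag{9}$$

We work with a set of controls $J\supseteq I\cup S$ such that
$$|J|\lesssim_p s,\qquad \|\langle C_e,\Gamma_r\rangle\|_{\rm MAX}\lesssim_p\kappa,\qquad \|\mathbb M_J\Gamma_r\phi\|_n\lesssim_p s^{1/2}\kappa. \tag{10}$$
FGX apply Assumption B.4 to the returns as well, for instance in (B.23) and (B.32), and so take as given that
$$\|\Gamma_r\|_{\rm MAX}=\|\widehat C_v-C_v\|_{\rm MAX}\lesssim_p\kappa. \tag{$\star$}$$
Under $(\star)$, the set $J=I\cup S$ satisfies (10), because $\|C_e\|_{\rm MAX}\lesssim1$ and $\|\phi\|_1\lesssim s^{1/2}$. Since $(\star)$ is not among their displayed assumptions, Lemma 2 provides a suitable $J$ without it.

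*Step 1: Adding the true controls.* With probability approaching one, $|J|+1\le l_ns$, and Assumption 3 gives, simultaneously for all $x\in\mathbb R^n$,
$$\|\mathbb P_Jx\|_n^2=\langle x,X_J\rangle\langle X_J,X_J\rangle^{-1}\langle X_J,x\rangle\le K_1^{-1}(|J|+1)\,\|\langle X,x\rangle\|_{\rm MAX}^2. \tag{11}$$

Let $\mathbb D=\mathbb P_J-\mathbb P_I$. This is the orthogonal projection on the directions that the extra controls add. Let $e_j$ be the residual vector of the $j$th problem in (5). Its first-order conditions give $\|\langle X,e_j\rangle\|_{\rm MAX}\le\tau_j/(2n)\lesssim_p\kappa$. The fitted value $y_j-e_j$ lies in the span of $X_I$, which $\mathbb D$ annihilates. Hence, by (11),
$$\|\mathbb Dy_j\|_n=\|\mathbb De_j\|_n\le\|\mathbb P_Je_j\|_n\lesssim_p s^{1/2}\kappa,\qquad j=0,\dots,d.$$
As $\lambda_g$ is bounded, it follows that
$$\|\mathbb D\widehat C_g\|_n+\|\mathbb Dw\|_n\lesssim_p s^{1/2}\kappa. \tag{12}$$

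After partialling out $X_I$, the normal equations for $\widehat\lambda_g$ are $\widehat Q(\widehat\lambda_g-\lambda_g)=\langle\widehat C_g,\mathbb M_Iw\rangle$, where $\widehat Q=\langle\widehat C_g,\mathbb M_I\widehat C_g\rangle$. Substitute $\mathbb M_I=\mathbb M_J+\mathbb D$. The terms $\langle\mathbb D\widehat C_g,\mathbb Dw\rangle$ and $\langle\mathbb D\widehat C_g,\mathbb D\widehat C_g\rangle$ are $O_p(s\kappa^2)$ by (12). Since $S\subseteq J$, equation (8) gives $\mathbb M_Jw=\mathbb M_J\Delta_r$. Therefore
$$\widehat Q(\widehat\lambda_g-\lambda_g)=\langle\mathbb M_J\widehat C_g,\Delta_r\rangle+O_p(s\kappa^2),\qquad \widehat Q=\langle\mathbb M_J\widehat C_g,\mathbb M_J\widehat C_g\rangle+O_p(s\kappa^2). \tag{13}$$

*Step 2: Replacing the regressor by $C_e$.* Since $S\subseteq J$, equation (9) gives
$$\mathbb M_J\widehat C_g-C_e=-\mathbb P_JC_e+\mathbb M_J\Gamma_r\phi.$$
Assumption 5 and (10) imply $\|\langle X,C_e\rangle\|_{\rm MAX}\lesssim_p\kappa$, so $\|\mathbb P_JC_e\|_n\lesssim_p s^{1/2}\kappa$ by (11). Together with the last bound in (10), this yields $\|\mathbb M_J\widehat C_g-C_e\|_n\lesssim_p s^{1/2}\kappa$. We also have $\|C_e\|_n\lesssim1$ and, by (7), $\|\Delta_r\|_n\lesssim_p s\kappa$. The Cauchy–Schwarz inequality turns (13) into
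$$\widehat Q(\widehat\lambda_g-\lambda_g)=\langle C_e,\Delta_r\rangle+O_p(s^{3/2}\kappa^2),\qquad \widehat Q=Q+O_p(s^{1/2}\kappa). \tag{14}$$

*Step 3: Identifying the leading term.* By linearity, the second form of (2), and $\beta_g=C_z\Sigma_z^{-1}$,
$$\langle C_e,\Delta_r\rangle=\langle C_e,C_z\rangle\Sigma_z^{-1}\Delta_z+\langle C_e,B\rangle\Delta_h+\langle C_e,\bar u-\widehat\Sigma_{uv}\lambda\rangle.$$
By Assumption 5, (7), and $\|\lambda\|_1\lesssim s^{1/2}$, the last two terms are $O_p(sn^{-1/2}\kappa)$ and $O_p(s^{1/2}(nT)^{-1/2})$. Equations (3) and (4) give $C_z=C_e+\iota\xi^\intercal+C_h(\chi-\eta)^\intercal$, so Assumption 5 also yields $\langle C_e,C_z\rangle=Q+O(s^{1/2}n^{-1/2})$. Since $\|\Delta_z\|\lesssim_p\kappa$,
$$\langle C_e,\Delta_r\rangle=Q\Sigma_z^{-1}\Delta_z+O_p(s\kappa^2)=\widehat Q\Sigma_z^{-1}\Delta_z+O_p(s\kappa^2).$$

Insert this in (14). Because $\widehat Q=Q+o_p(1)$, it is invertible with probability approaching one and $\|\widehat Q^{-1}\|\lesssim_p1$. This proves (6).

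The remainder in (6) is $o_p(T^{-1/2})$, and $T^{1/2}\Delta_z$ is the difference of the two vectors in Assumption 6. Slutsky's lemma gives the normal limit. If $\Sigma_z$ varies with the sample size, apply it along subsequences on which the bounded matrix $\Sigma_z^{-1}$ converges. Each gives the same limit $\mathcal N_d(0,\Pi)$. □

FGX remark that their argument allows any selection method that obeys the prediction bounds (B.1) and (B.2). In their setting, with $(\star)$, ours does too. Those bounds make $\|\mathbb M_I\widehat C_h\chi^\intercal\|_n$ and $\|\mathbb M_I\widehat C_h(\lambda_h+\chi^\intercal\lambda_g)\|_n$, and hence $\|\mathbb M_I\widehat C_h\lambda_h\|_n$, of order $O_p(s\kappa)$. Applying $\mathbb D=\mathbb D\mathbb M_I=\mathbb D\mathbb P_J$ to (8) and (9) then gives (12) with $s\kappa$ on the right. The LASSO enters the proof only through (12), so (6) holds with remainder $O_p(s^2\kappa^2)$, which is negligible under their growth condition.

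### 3.4 Proof of Lemmas

Both lemmas are stated under Assumptions 1 and 3–5 and the condition $s^{3/2}\kappa\to0$. From Section 3.3 they use only the definitions and (7), which does not depend on them.

**Lemma 1.** *Let $c=K_1^{1/2}/2$. For any nonrandom sequence of sets $H$ with $|H|\lesssim s$, eventually*
$$\|(\iota:C_h[H])b\|_n\ge c\|b\|\quad\text{for all }b. \tag{15}$$
*Moreover, $\lambda$ and the rows of $(\xi:\chi)$ and $\eta$ have Euclidean norms $O(1)$ and $\ell_1$ norms $O(s^{1/2})$.*

*Proof of Lemma 1.* By (7), $\|\widehat C_h[H]-C_h[H]\|_n\lesssim_p s^{3/2}\kappa\to0$. Assumption 3 then shows that (15) holds with probability approaching one. As (15) is nonrandom, it holds eventually.

By (4), $\lambda_g=-\gamma_0\Sigma_z^{-1}\Sigma_{zm}$, which is bounded because $\Sigma_z$ and $\Sigma_m$ are. The right-hand sides of
$$\iota\xi^\intercal+C_h\chi^\intercal=C_g-C_e,\qquad C_h\eta^\intercal=C_g-C_z,\qquad C_h\lambda_h=-\gamma_0C_m-C_g\lambda_g$$
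therefore have bounded entries. Now (15) with $H=S$ gives the Euclidean bounds, and sparsity gives the $\ell_1$ bounds. □

With $(\star)$ granted, the proof is now complete, and it has used Assumption 3 only for the single matrix $X_{I\cup S}$. The next lemma serves only to remove $(\star)$. It also shows that Assumption 3, imposed on all sets of size $l_ns$ as in FGX, combines with the other assumptions to restrict the total number of controls.

**Lemma 2.** *We have $p\lesssim s$, and (10) holds for $J=\{1,\dots,p\}$.*

*Proof of Lemma 2.* (i) Let $f_t=\beta_gg_t+\beta_hh_t$. Then $\mathrm E(f_tv_t^\intercal)=C_v$, so
$$\mathrm E\|f_t\|^2=\mathrm{Tr}\big(C_v(\beta_g:\beta_h)^\intercal\big)\le n\|C_v\|_{\rm MAX}\|(\beta_g:\beta_h)\|_\infty\lesssim ns.$$
If a set $H$ of $k$ controls satisfies (15), then $C_h[H]$ has a left inverse $L$ with $\|L\|\le c^{-1}n^{-1/2}$. Writing $h_{H,t}$ for these controls,
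$$k=\mathrm{Tr}(LC_h[H])=\mathrm E(h_{H,t}^\intercal Lf_t)\le\|L\|\big(\mathrm E\|h_{H,t}\|^2\,\mathrm E\|f_t\|^2\big)^{1/2}\le(K_0ks)^{1/2},$$
where the constant $K_0$ does not depend on $H$. Thus $k\le K_0s$. If $p>K_0s$ along a subsequence, Lemma 1 applied to the first $\lfloor K_0s\rfloor+1$ controls gives a contradiction. Hence $p\lesssim s$.

(ii) By (2) and (7), $\Gamma_r=B\Gamma_h+N$, where $N=\beta_g\Gamma_z+\Gamma_u$ satisfies $\|N\|_{\rm MAX}\lesssim_p\kappa$. Assumption 5 and $sn^{-1/2}\le s\kappa\to0$ give
$$\|\langle C_e,\Gamma_r\rangle\|_{\rm MAX}\lesssim_p sn^{-1/2}\kappa+\kappa\lesssim\kappa.$$

(iii) By (i), (15) holds for $H=J$. So $C_h=B\Sigma_h$ has rank $p$, the matrix $\Sigma_h$ is invertible, and $\Gamma_r=C_hA+N$ with $A=\Sigma_h^{-1}\Gamma_h$. Since $N$ and $\Gamma_r$ have $O(s)$ columns,
$$\|N\|_n\lesssim_p s^{1/2}\kappa,\qquad c\|A\|\le\|\Gamma_r-N\|_n\lesssim_p s^{3/2}\kappa\to0.$$
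Because $\mathbb M_J\widehat C_h=0$, the matrix $-\mathbb M_JC_h=\mathbb M_J(\widehat C_h-C_h)$ is a submatrix of $\mathbb M_J\Gamma_r$. Therefore
$$\|\mathbb M_J\Gamma_r\|_n\le\|\mathbb M_J\Gamma_r\|_n\|A\|+\|N\|_n.$$
As $\|A\|=o_p(1)$, this gives $\|\mathbb M_J\Gamma_r\|_n\lesssim_p s^{1/2}\kappa$. Finally, $\|\phi\|\lesssim1$ by Lemma 1, which proves the last bound in (10). □
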